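\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{tikz}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue!55!black,citecolor=blue!55!black]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Prog}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

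\title{On the number of summations needed to identify a causal effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The formula that the ID algorithm returns for a causal effect repeats many of its
subexpressions, and is naturally stored with each of them written once. We ask how many
single-variable summations are needed in this form, by ID or by another method. We allow every
straight-line program of summations and entrywise arithmetic on probability tables, subtraction
included, that neither renames variables nor refers to particular states, and that is defined and
correct on every positive model with finite state spaces. For queries on $n$ vertices on which ID does
not branch, and which have at most $e\ge1$ entangled rounds in the sense of Lodato, Hiranandani and
Iyer, the worst-case number is $\Theta(n\min\{e,\sqrt n\})$. It is therefore $\Theta(n^{3/2})$ when $e$
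is unrestricted. The upper bound improves on the quadratic number of sums that ID can form, by keeping
only about $\sqrt n$ of its prefix sums up to date. The lower bound is unconditional, and shows that no
simplification within this class of programs can improve the worst-case order any further.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A causal diagram often allows the outcome of an intervention to be predicted from observations alone.
When it does, the effect $P(\Y\mid\hat\X)$ is called identifiable \citep{pearl1995}, and the ID
algorithm of \citet{shpitser2006}, which rests on the factorisation of \citet{tian2003}, expresses it
through the observational distribution $P$ by products, ratios and summations. \citet{lodato2026a} have
recently described where these operations come from. The algorithm branches at most once, at its
line~4, and then runs through a \emph{tail}, in which line~7 discards some factors of the current
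distribution and line~2 sums out some vertices. After each summation the factors have to be recomputed,
in a step called a \emph{round}, and a summation remains in their denominators only if the round is
\emph{entangled}.

Their Example~3.5(b), which has two entangled rounds, has the output
\begin{equation}\label{eq:example}
  \sum_{H_3}\frac{B_1B_3}{B_2},\qquad B_j=\sum_{H_2}\frac{A_2A_{j+3}}{A_3},\qquad
  A_k=\sum_{H_1}f_1\cdots f_k,
\end{equation}
where the $f_i$ are conditional distributions of $P$. The formula is readable because its recurring
parts have been given names, and an implementation would likewise store them once. It then contains
nine sums, namely $A_2,\dots,A_6$, $B_1,B_2,B_3$ and the outer one. The extension of this example to
$2m+1$ vertices contains $1+3+\dots+(2m-1)=m^2$ of them, although its trajectory sums out only $m$
vertices. It is natural to ask how much of this quadratic growth belongs to the algorithm, and how much
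to the effect that it computes.

Earlier work does not answer this question. The procedures of \citet{tikka2017} and
\citet{lodato2026b} remove summations from a given formula, and say nothing about formulas outside the
reach of their rules. The fixing operations of \citet{richardson2023} divide by up to $n$ conditionals,
each obtained by summing out up to $n$ variables, which again gives $O(n^2)$ summations along a
trajectory on $n$ vertices. This is the best general bound known to us. The derivation DAGs of
\citet{tikka2026} share subexpressions as \eqref{eq:example} does, and are used to validate a formula in
another diagram. The lower bounds that we know concern other resources, such as numerical precision
\citep{schulman2016} or the time needed to evaluate an adjustment formula on a succinctly represented
distribution \citep{wang2023}.

We determine the order of the worst case for queries on which ID does not branch. The competitors of ID
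are all the programs that sum tables over one variable at a time and combine them by entrywise
arithmetic. They may subtract and may reuse any table, but they may not rename a variable or refer to a
particular state, and they must work on every positive model with finite state spaces. With at most
$e\ge1$ entangled rounds the answer is $\Theta(n\min\{e,\sqrt n\})$. Entanglement thus has a price that
none of these programs can avoid, of order $n$ for each round, but the price stops growing after about
$\sqrt n$ rounds. Section~\ref{sec:cost} defines the programs and states this result.
Section~\ref{sec:upper} gives the upper bound, and Section~\ref{sec:lower} the lower bound, which is the
main part of the paper. The proofs are given in Appendix~\ref{app:proofs}.

\section{The cost of a query}
\label{sec:cost}

Let $G$ be an acyclic diagram with directed and bidirected edges on a set $\V$ of $n$ vertices. A
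\emph{model} on $G$ has a finite state space for each vertex, an independent finite latent variable for
each bidirected edge, and a conditional distribution of each vertex given its parents and its incident
latent variables. It is \emph{positive} if all these conditional probabilities are positive. A
\emph{table} is a function on the product of the state spaces of the vertices, so that a function of
some of the variables is a table that is constant in the others.

\begin{definition}\label{def:scheme}
A \emph{scheme} is a finite list of instructions, each of which defines a table as
\begin{enumerate}[label=(\roman*),nosep]
  \item a real constant, or a marginal $P(\Ab)$ with $\Ab\subseteq\V$;
  \item the entrywise sum, difference, product or quotient of two earlier tables; or
  \item the sum $\sum_vF$ of an earlier table $F$ over one vertex $v$, which we call an
    \emph{elimination} of $v$.
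\end{enumerate}
It \emph{identifies} a query if, for all finite state spaces and every positive model on $G$, it never
divides by zero and its last table is $P(\Y\mid\hat\X)$. The \emph{cost} of the query is the least
number of eliminations in a scheme that identifies it.
\end{definition}

Arithmetic is free, and so are the conditional distributions of $P$, whereas a summation over a set is
charged once for each of its indices. As in \citet{lodato2026a}, indices are vertices of the graph. A
vertex may be summed in many places and be free in others, as in the front-door formula, but no
instruction renames it or selects one of its states. The outputs of ID and their simplifications are
schemes. A derivation DAG from the input $P(\V)$ also gives a scheme, since its do-calculus steps do not
change the function computed on the model, and its other steps are sums, products and quotients.

We recall what we need from \citet[Sections~2 and~3]{lodato2026a}. A query is \emph{unbranched} if ID
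does not execute line~4 on it. Consider an identifiable unbranched query with $\X\ne\varnothing$, number
the vertices $1,\dots,n$ in a topological order, and let $c_1,\dots,c_t$ be the calls that execute
line~6 or line~7. If $t=0$ the output is a marginal of $P$. Otherwise the call $c_s$ has a vertex set
$\V_s$ and a distribution $Q_s$ on it, with $Q_1=P(\V_1)$. It retains a set $\Kb_s\subseteq\V_s$, which
is a c-component (a maximal set connected by bidirected paths), and discards
$\Db_s=\V_s\setminus\Kb_s$, whose vertices become fixed values. A set $\Ub_s\subseteq\Kb_s$ is then
summed out, leaving $\V_{s+1}$. We include in $\Ub_t$ the variables summed at the exit, so that the
output is $Q_{t+1}$. The \emph{prefix sums} $Q_s^i$ and the \emph{factors} $q_{s,v}$ are given by
\begin{equation}\label{eq:recursion}
  Q_s^i=\sum_{\{v\in\V_s:\,v>i\}}Q_s,\qquad q_{s,v}=\frac{Q_s^v}{Q_s^{v-1}},\qquad
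  Q_{s+1}=\sum_{\Ub_s}\prod_{v\in\Kb_s}q_{s,v}.
\end{equation}
The factor $q_{s,v}$ involves only variables up to $v$ and sums to one over $v$, so that
\begin{equation}\label{eq:prefix}
  Q_s^i=\prod_{v\in\V_s,\,v\le i}q_{s,v},\qquad
  Q_{s+1}^i=\sum_{\{u\in\Ub_s:\,u\le i\}}\ \prod_{v\in\Kb_s,\,v\le i}q_{s,v}.
\end{equation}
The calls $c_2,\dots,c_t$ are the \emph{rounds}, and $c_s$ is \emph{entangled} if some vertex of
$\Ub_{s-1}$ precedes at least two vertices of $\V_s$.

\begin{theorem}[Cost of a trajectory]\label{thm:main}
Let $\kappa(n,e)$ be the largest cost of an identifiable unbranched query that has at most $n$ vertices
and, in some topological order, at most $e$ entangled rounds. For $n\ge12$ and $e\ge1$, and with
$p=\lfloor\sqrt{n/3}\rfloor$,
\[
  p\,(p-1)\min\{e,p-1\}\ \le\ \kappa(n,e)\ \le\ n\min\{e+1,\lceil\sqrt n\,\rceil\}.
\]
Hence $\kappa(n,e)=\Theta(n\min\{e,\sqrt n\})$, and the largest cost of an identifiable unbranched query
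with at most $n$ vertices is $\Theta(n^{3/2})$.
\end{theorem}

\section{Checkpoints along the tail}
\label{sec:upper}

The prefix sums form an array, with one row for each call $s$ and one column for each position $i$, and
there are two ways of moving in it. Along a row, $Q_s^{i-1}$ is obtained from $Q_s^i$ by at most one
elimination. Along a column, the two identities \eqref{eq:prefix} give
\begin{equation}\label{eq:column}
  Q_{s+1}^i=\sum_{\{u\in\Ub_s:\,u\le i\}}\ \frac{Q_s^i}{\prod_{v\in\Db_s,\,v\le i}q_{s,v}}.
\end{equation}
The second move needs only the factors of the discarded vertices, and each vertex is discarded at most
once. Most of the array therefore never has to be computed. We keep about $\sqrt n$ evenly spaced
columns up to date, and reach each factor that is needed from the nearest of these \emph{checkpoints}
on its right (Figure~\ref{fig:array}).

\begin{figure}[!ht]\centering
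\begin{tikzpicture}[x=0.7cm,y=-0.6cm]
\foreach \i in {1,...,12} \draw[gray!35] (\i,1) -- (\i,4);
\foreach \s in {1,...,4} {\draw[gray!35] (1,\s) -- (12,\s);
  \node[left,font=\scriptsize] at (0.8,\s) {$s=\s$};}
\foreach \i in {4,8,12} {\draw[very thick,->] (\i,1) -- (\i,4.6);
  \node[font=\scriptsize] at (\i,0.5) {$i=\i$};}
\foreach \s/\v/\c in {1/2/4,1/7/8,2/5/8,2/11/12,3/3/4,3/9/12,4/6/8,4/10/12}
  {\draw[very thick] (\c,\s) -- (\v,\s); \fill (\v,\s) circle (2.5pt);}
\end{tikzpicture}
\caption{A sketch of the array of prefix sums. Dots mark the sums needed for the discarded vertices,
and the thick columns are the checkpoints.}
\label{fig:array}
\end{figure}

\begin{proposition}\label{prop:upper}
An identifiable unbranched query with $n$ vertices and $e$ entangled rounds has cost at most
$n\min\{e+1,\lceil\sqrt n\,\rceil\}$. It is also identified by a scheme of $O(n^{3/2})$ instructions in
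all, which uses only the table $P(\V)$, quotients and eliminations. An identifiable query with $k$
branches, each with at most $e$ entangled rounds, has cost at most
$n+kn\min\{e+1,\lceil\sqrt n\,\rceil\}$.
\end{proposition}

The device is the familiar square-root balance between updates and queries. Reaching marked points of a
grid by monotone paths is the rectilinear Steiner arborescence problem \citep{rao1992}, and a similar
lattice is used by \citet{defeo2014} to schedule the computation of isogenies. These comparisons do not
give a lower bound, because a scheme need not move in the array at all. It may, for instance, add
several tables, eliminate a variable from their sum, and try to separate them afterwards.

\section{The lower bound}
\label{sec:lower}

\subsection{The queries}

Let $m,p\ge2$ and $r\ge1$. The graph $G(m,p,r)$ has groups $\Hb_1,\dots,\Hb_m$ and
$\Wb_1,\dots,\Wb_{p-1}$ of $r$ vertices each, a group $\Wb_p=\{Y\}$, and vertices $Z_{s,j}$ with
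$1\le s\le m$ and $1\le j\le p$. We call $\{Z_{s,1},\dots,Z_{s,p}\}$ \emph{row $s$}. The vertices are
ordered as
\[
  \Hb_1<\dots<\Hb_m<Z_{1,1}<\dots<Z_{m,1}<\Wb_1<Z_{1,2}<\dots<Z_{m,2}<\Wb_2<\dots<Z_{m,p}<Y,
\]
with any order inside a group, and the edges are as follows.
\begin{enumerate}[label=(\roman*),nosep]
  \item Every vertex outside the groups $\Hb_t$ has a directed edge to every later vertex.
  \item For $H\in\Hb_t$ there is an edge $H\to Z_{s,j}$ if $s\le t$, and an edge
    $H\leftrightarrow Z_{s,j}$ if $s>t$.
  \item Any two vertices in the union of all the groups $\Hb_t$ and $\Wb_j$ are joined by a bidirected
    edge.
\end{enumerate}
The query of $G(m,p,r)$ is the effect on $Y$ of an intervention on all the rows and all the groups
$\Hb_t$. Layered graphs that force ID to repeat its steps were used by \citet{schulman2016} to obtain
large condition numbers. The feature that matters here is that every row is spread over the whole
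order.

\begin{lemma}\label{lem:traj}
The query of $G(m,p,r)$ is identifiable and unbranched. Its trajectory is $(7,2)^m,1$, where the $s$-th
line~7 discards row $s$ and the next line~2 sums out $\Hb_s$. Its $m-1$ rounds are entangled in every
topological order.
\end{lemma}

In the array of Section~\ref{sec:upper}, the factor of $Z_{s+1,j}$ can be reached from above, by summing
out $\Hb_s$ once more, or from the right, by summing out $\Wb_j$. Either way costs $r$ eliminations. The
next theorem says that no scheme escapes this total.

\begin{theorem}[Lower bound]\label{thm:lower}
Every scheme that identifies the query of $G(m,p,r)$ contains at least $r(m-1)(p-1)$ eliminations of
vertices of $\Hb_1,\dots,\Hb_{m-1}$ and $\Wb_1,\dots,\Wb_{p-1}$.
\end{theorem}

In particular, on $G(p,p,1)$, which has $p^2+2p$ vertices, every identifying scheme eliminates some
vertex at least $(p-1)/2$ times, although the trajectory sums out each vertex at most once.

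The general case of the theorem reduces to $r=1$. For the rest of this section we therefore take $r=1$,
write $H_s$ and $W_j$ for the vertices of the groups, with $W_p=Y$, and fix a scheme that identifies the
query. Our first lemma shows that the scheme cannot profit from constraints on $P$. It is an instance of
the dimension theorem of \citet{evans2018}, of which we give a direct proof.

\begin{lemma}\label{lem:full}
For all finite state spaces, the observational distributions of the positive models on $G(m,p,1)$
contain a neighbourhood of the uniform distribution in the simplex.
\end{lemma}

\subsection{Slices and poles}

We place in front of the scheme a \emph{preamble}, which computes all the marginals of $P(\V)$, the
total sum included, by eliminations. The marginals used by the scheme become copies of these tables. The
result is a program with one input table and with instructions $g=1,\dots,\ell$. Eliminations of the
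preamble will never be counted.

Let $\Bb$ be the set of the vertices $Z_{s,j}$ and $W_j$, and give them the states $0$ and $1$. Let
$H_s$ have the states $1,\dots,N_s$, and let $\Omega_s$, for $1\le s\le m+1$, be the product of the state
spaces of $\Bb$ and of $H_1,\dots,H_{s-1}$. We choose the sizes in turn so that
\begin{equation}\label{eq:sizes}
  N_s\ge2\ell\,|\Omega_s|+3 .
\end{equation}
We work with complex tables, in the spaces $E_s=\CC^{\Omega_s}$. A table $R\in E_{s+1}$ is a list of
\emph{slices} $R_1,\dots,R_{N_s}\in E_s$, one for each state of $H_s$. We write $\bar R_s\in E_s$ for the
table whose entries all equal $1/|\Omega_{m+1}|$, so that $\bar R_{m+1}$ is the uniform distribution.

For $K\in E_1$ and $v\in\Bb$, let $K^{\le v}$ be the sum of $K$ over the variables after $v$, and let
$K^{<v}=\sum_vK^{\le v}$. The map
\[
  \Phi_s(K)=K\prod_{v\in\text{row }s}\frac{K^{<v}}{2K^{\le v}}
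\]
replaces the conditional distributions of row $s$ by fair coins. Define rational maps $\Theta_s$ and
$\Psi_s$ from $E_s$ to $E_1$ by
\[
  \Theta_1(R)=R,\qquad \Psi_s=\Phi_s\circ\Theta_s,\qquad
  \Theta_{s+1}(R)=\sum_{h=1}^{N_s}\Psi_s(R_h).
\]
Let $O_s\subseteq E_s$ be the set on which $\Psi_s$ is computed in this way without division by zero. It
is Zariski open, is invariant under multiplication by nonzero scalars, and contains every table whose
entries are all positive or all negative. The map $\Psi_s$ is homogeneous of degree one. These maps
restate the recursion \eqref{eq:recursion} slice by slice.

\begin{lemma}\label{lem:effect}
In every positive model with these state spaces, the effect is
$2^{mp}\sum_{W_1,\dots,W_{p-1}}\Theta_{m+1}(P)$.
\end{lemma}

We now single out one denominator for each vertex $Z_{s,j}$. Let $\Lambda_{s,j}(K)$ be the value of
$K^{\le Z_{s,j}}$ at the assignment $0$, and for $s\ge2$ let $f_{s,j}=\Lambda_{s,j}\circ\Psi_{s-1}$, so
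that $\Lambda_{s,j}(\Theta_s(R))=\sum_hf_{s,j}(R_h)$. This denominator vanishes on the set
$\Delta_{s,j}\subseteq E_s$ given by $\Delta_{1,j}=\ker\Lambda_{1,j}$ and, for $s\ge2$, by
\[
  \Delta_{s,j}=\Bigl\{R\in O_{s-1}^{\,N_{s-1}}:\ \sum\nolimits_hf_{s,j}(R_h)=0,\ \
  f_{s,j}(R_1)\ne0\Bigr\}.
\]
A rational function on $E_s$ is \emph{regular along} $\Delta_{s,j}$ if it is a quotient of polynomials
whose denominator does not vanish identically on $\Delta_{s,j}$. For $a,K\in E_1$ we write
$\ip aK=\sum_xa(x)K(x)$.

\begin{lemma}[Poles]\label{lem:poles}
Each $\Delta_{s,i}$ is irreducible, so that the functions regular along it form a vector space. Let
$w\in\Bb$ follow $Z_{s,i}$ and lie outside rows $1,\dots,s$. Let $a\in E_1$ depend only on the variables
up to $w$, and suppose that it takes different values at $w=0$ and at $w=1$ when all the variables
before $w$ are zero. Then $\ip a{\Psi_s}$ is not regular along $\Delta_{s,i}$.
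\end{lemma}

\subsection{Counting the eliminations}

The poles give us a clock, which tells when a scheme has reached a given denominator, whatever form its
tables take. On the uniform distribution the program does not divide by zero, and each instruction $g$
produces a constant table, whose value we call $\gamma_g$. Let $\Prog_s$ be the program with input in
$E_s$ and tables on $\Omega_s$ that is obtained by replacing each elimination $g$ of a vertex $H_t$ with
$t\ge s$ by the constant $\gamma_g$. Thus $\Prog_{m+1}$ is the original program. On the input $\bar R_s$
the program $\Prog_s$ produces the same values $\gamma_g$, so that its entries are well-defined rational
functions on $E_s$.

\begin{definition}\label{def:time}
The \emph{time} $\tau(s,j)$ is the first instruction of $\Prog_s$ that has an entry which is not regular
along $\Delta_{s,j}$. We put $\bar\tau(s,j)=\max_{i\le j}\tau(s,i)$.
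\end{definition}

Fix $s\le m$. If $g$ is an elimination of $H_s$, its \emph{summand} $F_g$ is the table that $\Prog_s$
computes for the operand of $g$. For each $x\in\Omega_s$, the entry $F_g(x)$ is thus a rational function
of one slice. Given an instruction $g^*$ and an index $x^*\in\Omega_s$, the \emph{cone} of $(g^*,x^*)$
consists of the pairs $(g,x)$ with $g\le g^*$ such that $x$ agrees with $x^*$ at every $W_j$ that is not
eliminated by an instruction in the interval $(g,g^*]$. It contains all the entries on which the entry
$(g^*,x^*)$ depends. We say that the cone \emph{carries} a function on $E_s$ if this function is a linear
combination of $1$ and of the $F_g(x)$, where $g$ eliminates $H_s$ and $(g,x)$ lies in the cone.

A function that is not carried can be given any sum over the slices without disturbing the sums that the
cone computes. The next lemma is the case of this fact that we need.

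\begin{lemma}[Compensation]\label{lem:comp}
Let $f=\ip a{\Psi_s}$ for some $a\in E_1$, and suppose that the cone of $(g^*,x^*)$ does not carry $f$.
Then there is $R\in O_s^{\,N_s}$ with $R_1=\bar R_s$ and $\sum_hf(R_h)=0$ that has the following
property. For every $g\le g^*$ and every $h$, the entry of $\Prog_{s+1}$ at instruction $g$ and index
$(x^*,h)$ is a quotient of polynomials whose denominator is nonzero at $R$, and for $h=1$ its value at
$R$ is $\gamma_g$.
\end{lemma}

Applied first to the output and then to one row after another, the lemma shows that every scheme meets
all the denominators, and meets those of a given column in the same order as ID.

\begin{lemma}[Times]\label{lem:times}
All the times $\tau(s,j)$ exist and lie after the preamble. For $s<m$ we have $\tau(s,j)<\tau(s+1,j)$,
and $f_{s+1,j}$ is carried by the cone of $(\tau(s+1,j),x^*)$ for some $x^*\in\Omega_s$.
\end{lemma}

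It remains to show that one elimination of $H_s$ cannot serve several columns unless the vertices $W_j$
between them are eliminated at the right time. An elimination produces a large table, so that counting
its entries is not enough. Instead we use that a scheme treats all states alike, and decompose each
summand by Fourier analysis on $\Omega_s$.

\begin{lemma}[Trade-off]\label{lem:trade}
For $s<m$, let $J_s$ be the set of the indices $j<p$ such that no instruction in the interval
$\bigl(\bar\tau(s,j),\bar\tau(s+1,j)\bigr]$ eliminates $W_j$. Then the scheme eliminates $H_s$ at least
$|J_s|$ times.
\end{lemma}

For a fixed $j$ these intervals are disjoint. Each pair $(s,j)$ with $s<m$ and $j<p$ therefore pays for
an elimination of its own, either of $W_j$ or of $H_s$, and this gives Theorem~\ref{thm:lower}.

The argument borrows three general ideas. Bounding the numbers that one part of a computation must pass
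to another goes back to \citet{abelson1980}. Charging this transfer to disjoint intervals of time is
standard for data structures \citep{patrascu2006}. Symmetry as a source of unconditional circuit lower
bounds is developed by \citet{dawar2020}. We use no theorem from these works.

\section{Conclusion}
\label{sec:concl}

The array of prefix sums described by \citet{lodato2026a} can have a quadratic number of distinct
entries, but an unbranched query needs only $O(n^{3/2})$ of them. No scheme improves on this order in
the worst case. The number of entangled rounds, which they introduced to bound the depth of an output,
also determines the order of its worst-case cost (Theorem~\ref{thm:main}).

The cost counts summation indices. It does not count summation signs, of which $O(n)$ suffice along a
trajectory (take a single checkpoint), and it does not measure running time, which depends on the sizes
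of the tables. The lower bound uses dense graphs, large state spaces for the vertices $H_s$, and the
requirement that a scheme be defined at the uniform distribution, which is automatic for formulas built
from marginals by products, quotients and summations. We make no claim for binary variables alone, or
for programs that can rename variables or select states. For queries with $k$ branches,
Proposition~\ref{prop:upper} gives $O(kn^{3/2})$, and we have not determined whether the factor $k$ is
necessary.

\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We may assume $t\ge1$. The sets $\Db_1,\Ub_1,\dots,\Db_t,\Ub_t$ are pairwise disjoint. Put
$b=\lceil\sqrt n\,\rceil$, and take as checkpoints the position $n$ and the positive multiples of $b$
below it. There are $\lceil n/b\rceil\le b$ of them. We compute $Q_s^i$ at all the checkpoints $i$, for
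$s=1,\dots,t+1$ in turn, starting from the marginals $Q_1^i$.

For $v\in\Db_s$, let $i$ be the first checkpoint with $i\ge v$. Eliminating from $Q_s^i$ the vertices of
$\V_s$ between $i$ and $v$, in decreasing order, gives $Q_s^v$ and $Q_s^{v-1}$, and hence $q_{s,v}$, by
at most $b$ eliminations. Formula \eqref{eq:column} then updates the checkpoints, with at most $b$
eliminations for each vertex of $\Ub_s$. The output is $Q_{t+1}^n$, and the cost is at most $nb$. Each
vertex of $\Db_s$ accounts for at most $b+1$ quotients, and the tables $Q_1^i$ are obtained from $P(\V)$
by at most $n$ eliminations, so that $O(n^{3/2})$ instructions suffice in all.

For the bound $n(e+1)$ we instead compute the factors of $\Kb_s$ at every call. Those of $c_1$ are
quotients of marginals. An entangled round $c_s$ takes $|\Ub_{s-1}|$ eliminations to form $Q_s$ and at
most $n$ more to form its prefix sums. If $c_s$ is not entangled, then by \eqref{eq:prefix} every factor
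is unchanged except that of the last vertex $z$ of $\V_s$, which becomes
$\sum_{\Ub'}q_{s-1,z}\prod_{u\in\Ub'}q_{s-1,u}$, with $\Ub'=\{u\in\Ub_{s-1}:u<z\}$
\citep[Proposition~3.4]{lodato2026a}. This takes at most $|\Ub_{s-1}|$ eliminations. The output takes
$|\Ub_t|$, and the total is at most $n+en$.

Finally, line~4 is executed at most once \citep[Lemma~2.3]{lodato2026a}, so that its $k$ children are
unbranched queries. The product of their outputs is summed over at most $n$ vertices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:traj}]
The vertices that are not intervened on are those of the groups $\Wb_j$. They are pairwise joined by
bidirected edges, and each of them other than $Y$ is a parent of $Y$, so that lines 3 and 4 are never
executed. Suppose that rows $1,\dots,s-1$ and the groups $\Hb_1,\dots,\Hb_{s-1}$ have been removed. Every
remaining vertex is an ancestor of $Y$, since the vertices of $\Hb_t$ are parents of row $t$. The
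vertices of row $s$ have no bidirected edge left, while all the other vertices form one c-component,
which contains $\Hb_s$. Line~7 therefore discards row $s$. The vertices of $\Hb_s$ are then childless,
and they are the only non-ancestors of $Y$, so that line~2 sums them out. After $m$ repetitions no
intervened vertex is left, and line~1 returns. In the original graph every $\Hb_s$ consists of ancestors
of $\Wb_1$ and of $Y$, which belong to every round. Every round is thus entangled in every order.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:full}]
If $w<v$ and there is no edge $w\to v$, then $w$ is one of the $H_t$ and $w\leftrightarrow v$. In this
case let the latent variable $\xi_{wv}$ of that edge be uniform on the states of $w$, and put
$\tilde x_{wv}=\xi_{wv}$. If $w\to v$, put $\tilde x_{wv}=x_w$. The other latent variables are ignored.

We first define base mechanisms $b_w$. A vertex $w$ that has $d\ge1$ variables $\xi_{wv}$ copies each of
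them with probability $1/(2d)$, and draws a uniform state with probability $1/2$. Every other vertex
draws a uniform state. Under these mechanisms the blocks $(x_w,(\xi_{wv})_v)$ are independent and each
$x_w$ is uniform. Given $x_w$, the variable $\xi_{wv}$ equals $x_w$ with probability $1/(2d)$ and is
otherwise a fresh uniform draw. This transition matrix is invertible, its eigenvalues being $1$ and
$1/(2d)$.

Now give each vertex $v$ the mechanism $b_v+\theta_v(x_v,(\tilde x_{wv})_{w<v})$, where $\theta_v$ is
any real function that sums to zero over $x_v$. For small $\theta$ this is a positive model. At
$\theta=0$ the derivative of $P(x)$ in the direction $\theta_v$ is a positive constant times
\[
  \mathbb E\bigl[\theta_v(x_v,(\tilde x_{wv})_{w<v})\bigm|(x_w)_{w<v}\bigr],
\]
where $x_v$ is held fixed and the expectation refers to the base model. This expectation applies to
$\theta_v$ a tensor product of invertible matrices, one for each $w<v$. It therefore ranges over all the
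functions of the variables up to $v$ that sum to zero over $x_v$. As $v$ varies, these functions span
all the tables of total sum zero. The map $\theta\mapsto P$ is thus a submersion into the simplex at
$\theta=0$, and its image contains a neighbourhood of the uniform distribution.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:effect}]
We show by induction that $\Theta_s$, applied to the slice of $P$ at given states of $H_s,\dots,H_m$, is
$K=2^{-p(s-1)}Q_s$ at these states. For $s=1$ this is clear. Let $v$ lie in row $s$. The variables of
$\Bb$ after $v$ are the vertices of $\V_s$ after $v$, together with some vertices of the earlier rows,
on which $Q_s^v$ does not depend. Hence $K^{\le v}$ and $K^{<v}$ are the same constant multiple of
$Q_s^v$ and of $Q_s^{v-1}$, and their quotient is $q_{s,v}$. The map $\Phi_s$ therefore removes the
factors of row $s$ and multiplies by $2^{-p}$, and the sum over the slices is the sum over $H_s$. By
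Lemma~\ref{lem:traj} this is the recursion \eqref{eq:recursion}. After the last repetition, the exit sums
over $W_1,\dots,W_{p-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poles}]
\emph{Irreducibility.} For $s=1$ the set is a hyperplane. For $s\ge2$ write $f=f_{s,i}$, and consider the
nonempty Zariski-open set of the $R\in O_{s-1}^{\,N_{s-1}}$ with $f(R_1)\ne0$ and
$\sum_{h\ge2}f(R_h)\ne0$. It contains $\Delta_{s,i}$. Multiplying $R_1$ by $-\sum_{h\ge2}f(R_h)/f(R_1)$
maps this set into $\Delta_{s,i}$, because $f$ is homogeneous of degree one, and fixes every point of
$\Delta_{s,i}$. Thus $\Delta_{s,i}$ is the image of an irreducible set under a regular map.

\emph{The image of $\Theta_s$.} Let $L_s\subseteq E_1$ be the linear space of the tables $K$ such that
$K^{\le v}$ does not depend on $x_v$ for any $v$ in rows $1,\dots,s-1$. It contains the constant tables.
A generic $K$ is its total sum times the product of the conditionals $K^{\le v}/K^{<v}$, each of which
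involves only variables up to $v$ and sums to one over $v$. Replacing some of them by $1/2$ and summing
from the last variable down gives, for every $w\in\Bb$,
\begin{equation}\label{eq:phi}
  \Phi_s(K)^{\le w}=K^{\le w}\prod_{v\in\text{row }s,\ v\le w}\frac{K^{<v}}{2K^{\le v}} .
\end{equation}
By continuity this holds wherever $\Phi_s$ is defined. It follows that $\Phi_s$ maps $L_s$ into
$L_{s+1}$, so that $\Theta_s$ takes values in $L_s$. Moreover $\Phi_1,\dots,\Phi_{s-1}$ fix the tables of
$L_s$ on which they are defined.

Write $\Lambda=\Lambda_{s,i}$. We claim that every real $K\in L_s$ with $\Lambda(K)=0$ equals
$\Theta_s(R)$ for some $R\in\Delta_{s,i}$. This is clear for $s=1$. For $s\ge2$, write $K=\sum_hK_h$ with
$N_{s-1}$ summands, where all but the last are a large positive constant, so that the last is negative
in every entry. Let $R_h\in E_{s-1}$ be the table $K_h/(N_1\cdots N_{s-2})$, constant in
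$H_1,\dots,H_{s-2}$. Since $K_h\in L_s$, we have $\Psi_{s-1}(R_h)=K_h$. Hence $\Theta_s(R)=K$ and
$f(R_1)>0$, which proves the claim.

\emph{A pole on $L_s$.} For $y\in\Bb$ outside rows $1,\dots,s-1$, let $\delta_y$ be the table that equals
$(-1)^{x_y}$ when all the variables before $y$ are zero, and vanishes otherwise. The table
$\delta_y^{\le v}$ is zero for $v<y$ and does not depend on $x_v$ for $v>y$, so that $\delta_y\in L_s$.
Consider the rational function $T(K)=\ip a{\Phi_s(K)}$ on $L_s$. Since $a$ depends only on the variables
up to $w$, this function involves only $\Phi_s(K)^{\le w}$. Adding $\delta_w$ to $K$ does not change the
quotients in \eqref{eq:phi}, and the hypothesis on $a$ gives
\begin{equation}\label{eq:difference}
  T(K+\delta_w)-T(K)=\lambda\prod_{v\in\text{row }s,\ v<w}\frac{K^{<v}(0)}{K^{\le v}(0)},
  \qquad\lambda\ne0 .
\end{equation}
The linear form $\Lambda$ is one of these denominators. No numerator is a multiple of $\Lambda$ on
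$L_s$. Indeed, if $v\le Z_{s,i}$, the numerator is a nonzero form that vanishes at $\delta_{Z_{s,i}}$,
where $\Lambda$ does not. If $v>Z_{s,i}$, then $Z_{s,i}<W_i<v$, and $\Lambda$ vanishes at
$\delta_{W_i}$, where the numerator does not. The reduced denominator of \eqref{eq:difference} is
therefore divisible by $\Lambda$. Since $\Lambda(K+\delta_w)=\Lambda(K)$, the same is true of $T$. We can
thus write $T=A/A'$, with polynomials on $L_s$ such that $\Lambda$ divides $A'$ but not $A$.

\emph{The pole on $E_s$.} Suppose that $\ip a{\Psi_s}=T\circ\Theta_s$ equals $M/M'$, where the polynomial
$M'$ does not vanish identically on $\Delta_{s,i}$. The identity
$(A\circ\Theta_s)M'=(A'\circ\Theta_s)M$ holds on $O_s$, and by continuity on the whole domain of
$\Theta_s$. Its right-hand side vanishes on $\Delta_{s,i}$. By irreducibility $A\circ\Theta_s$ vanishes
there, and by the claim above $A$ vanishes at all the real points of the hyperplane $\Lambda=0$ of $L_s$.
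Then $\Lambda$ divides $A$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
We first record a standard fact. Let $O$ be a nonempty Zariski-open subset of a complex vector space, and
let $\phi=(\phi_1,\dots,\phi_d)$ be a regular map on $O$ such that $1,\phi_1,\dots,\phi_d$ are linearly
independent. Then, for each $N\ge2d$, every point of $\CC^d$ is a sum of $N$ values of $\phi$. To see
this, note that the images of the differentials of $\phi$ span $\CC^d$, for otherwise a nontrivial
combination of the $\phi_i$ would be constant on the connected set $O$. The images at some $d$ points
already span, so that the sum of $d$ copies of $\phi$ is a submersion somewhere. Its image is
constructible, and hence contains a nonempty Zariski-open set $A$. For every $z\in\CC^d$ the sets $A$ and
$z-A$ meet, so that $z$ is a sum of $2d$ values. Any further summands can be fixed in advance.

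Let $O\subseteq O_s$ be the set on which $\Prog_s$ does not divide by zero. It contains $\bar R_s$.
Choose a basis $1,\phi_1,\dots,\phi_{d-1}$ of the space of the functions carried by the cone, and put
$\phi_d=f$. Then $d\le\ell|\Omega_s|+1$, and $N_s-1\ge2d$ by \eqref{eq:sizes}. After setting
$R_1=\bar R_s$, we can therefore choose $R_2,\dots,R_{N_s}\in O$ so that $\sum_hf(R_h)=0$ and
$\sum_h\phi_i(R_h)=N_s\phi_i(\bar R_s)$ for all $i<d$. It follows that
\begin{equation}\label{eq:fixed}
  \sum_hF_g(x)(R_h)=N_s\,F_g(x)(\bar R_s)=\gamma_g
\end{equation}
whenever $g$ eliminates $H_s$ and $(g,x)$ lies in the cone.

We claim that, for every $(g,x)$ in the cone and every $h$, the entry $(g,(x,h))$ of $\Prog_{s+1}$ on the
input $R$ is computed without division by zero, and equals the entry $(g,x)$ of $\Prog_s$ on the input
$R_h$. We use induction on $g$. The entries needed to compute $(g,x)$ lie in the cone, because their
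indices can differ from $x$ at $W_j$ only if $g$ eliminates $W_j$. The claim is clear for the input, for
constants, and for eliminations of $H_t$ with $t>s$, which are constants in both programs. Arithmetic and
eliminations of the vertices other than $H_s,\dots,H_m$ act on each slice separately. For an elimination
of $H_s$ the claim is \eqref{eq:fixed}. Finally, $(g,x^*)$ lies in the cone for every $g\le g^*$, and
$\Prog_s$ takes the values $\gamma_g$ on $R_1=\bar R_s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:times}]
The entries of the preamble are polynomials, so that no time lies in it. We prove the other statements
by downward induction on $s$.

Let $a$ be $2^{mp}$ times the indicator that $Y$ and all the $Z_{s,j}$ are zero, and put
$f=\ip a{\Psi_m}$. We show that the cone of $(\ell,0)$ carries $f$. If it did not, Lemma~\ref{lem:comp}
would give a table $R$ with $\sum_hf(R_h)=0$, at which the output entry of index $(0,1)$ is a quotient
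$M/M'$ with $M'(R)\ne0$ and with value $\gamma_\ell=1/2$. The total sum of $R$ would be $1$, since it is
computed by the preamble and has the same value as on the uniform distribution. By Lemmas~\ref{lem:full}
and~\ref{lem:effect}, however, $M(P)=M'(P)\sum_hf(P_h)$ for all the distributions $P$ near the uniform
one. This identity extends to all the tables in $O_m^{\,N_m}$ of total sum $1$, and at $R$ it gives
$1/2=0$. The function $f$ is therefore carried. By Lemma~\ref{lem:poles} with $w=Y$, it is not regular
along any $\Delta_{m,j}$. Hence, for each $j$, some entry of a summand is not regular along
$\Delta_{m,j}$, and $\tau(m,j)$ exists.

Let now $s<m$, suppose that $g^*=\tau(s+1,j)$ exists, and let $(x^*,h)$ be the index of an entry of this
instruction that is not regular along $\Delta_{s+1,j}$. Suppose that the cone of $(g^*,x^*)$ did not
carry $f_{s+1,j}$. Lemma~\ref{lem:comp} would then give a table $R$, which lies in $\Delta_{s+1,j}$
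because $f_{s+1,j}(\bar R_s)>0$, and a denominator of this entry that is nonzero at $R$. This is
impossible, so that $f_{s+1,j}$ is carried. By Lemma~\ref{lem:poles} with $w=Z_{s+1,j}$, it is not
regular along $\Delta_{s,j}$. Some summand $F_g$ with $g\le g^*$ thus has an entry that is not regular
along $\Delta_{s,j}$. Since the operand of $g$ precedes $g$, the time $\tau(s,j)$ exists and is smaller
than $g^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trade}]
Regard each state space as a cyclic group, so that $\Omega_s$ is an abelian group. For a nonempty set
$S\subseteq\{1,\dots,p-1\}$ let $\chi_S(x)=\prod_{j\in S}(-1)^{x_{W_j}}$, and for a rational function
$\phi$ on $E_s$ let
\[
  (\Pi_S\phi)(R)=\frac1{|\Omega_s|}\sum_{y\in\Omega_s}\chi_S(y)\,\phi\bigl(R(\cdot+y)\bigr).
\]
Every instruction commutes with translations of the states, and so does $\Psi_s$. Therefore $\Pi_S1=0$,
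and
\begin{equation}\label{eq:fourier}
  \Pi_SF_g(x)=\chi_S(x)\,\hat F_g(S),\qquad
  \Pi_S\ip a{\Psi_s}=\frac{\ip a{\chi_S}}{|\Omega_1|}\,\ip{\chi_S}{\Psi_s},
\end{equation}
where $\hat F_g(S)=|\Omega_s|^{-1}\sum_x\chi_S(x)F_g(x)$.

Write $J_s=\{j_1<\dots<j_d\}$ and $S_\mu=\{j_1,\dots,j_\mu\}$, and put $g_\mu=\tau(s+1,j_\mu+1)$. By
Lemma~\ref{lem:times} there is an index $x_\mu$ such that
\[
  f_{s+1,j_\mu+1}=\text{constant}+\sum_{(g,x)}\alpha_{\mu,g,x}\,F_g(x),
\]
where $g$ runs over the eliminations of $H_s$ and $(g,x)$ lies in the cone of $(g_\mu,x_\mu)$. The
left-hand side is $\ip a{\Psi_s}$, where $a$ is the indicator that the variables up to
$Z_{s+1,j_\mu+1}$ are zero. For this table, $\ip a{\chi_S}$ is nonzero exactly when
$S\subseteq\{1,\dots,j_\mu\}$. Applying $\Pi_S$ and multiplying by $\chi_S(x_\mu)$, we obtain from
\eqref{eq:fourier}
\begin{equation}\label{eq:relation}
  \beta_\mu(S)\,\ip{\chi_S}{\Psi_s}=\sum_{g\le g_\mu}\alpha_{\mu,g}(S)\,\hat F_g(S),\qquad
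  \alpha_{\mu,g}(S)=\sum_x\alpha_{\mu,g,x}\,\chi_S(x)\chi_S(x_\mu),
\end{equation}
where the scalar $\beta_\mu(S)$ is nonzero exactly when $S\subseteq\{1,\dots,j_\mu\}$. By the definition
of the cone,
\begin{equation}\label{eq:invariant}
  \alpha_{\mu,g}(S\cup\{j\})=\alpha_{\mu,g}(S)\quad
  \text{if no instruction in $(g,g_\mu]$ eliminates $W_j$.}
\end{equation}

Let $\mathcal E$ be the set of the eliminations of $H_s$ outside the preamble. Define
$z_\mu\in\CC^{\mathcal E}$ by $z_\mu(g)=\alpha_{\mu,g}(S_\mu)$ for $g\le g_\mu$, and by $z_\mu(g)=0$
otherwise. We show that $z_1,\dots,z_d$ are linearly independent, which gives $|\mathcal E|\ge d$.

For each $\nu\le d$ choose $i_\nu\le j_\nu$ with $\tau(s,i_\nu)=\bar\tau(s,j_\nu)$, and let $\mathcal R_\nu$
be the vector space of the functions that are regular along $\Delta_{s,i_\nu}$. If
$g\le\bar\tau(s,j_\nu)$, the operand of $g$ precedes $\tau(s,i_\nu)$, so that
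$\hat F_g(S)\in\mathcal R_\nu$ for every $S$. This applies in particular to the preamble. Consider the
linear map
\[
  \rho_\nu(z)=\sum_{g\in\mathcal E}z(g)\,\hat F_g(S_\nu)\pmod{\mathcal R_\nu}.
\]
By \eqref{eq:relation}, $\rho_\nu(z_\nu)$ is the class of a nonzero multiple of
$\ip{\chi_{S_\nu}}{\Psi_s}$. This class is nonzero, by Lemma~\ref{lem:poles} with $w=W_{j_\nu}$.

Let now $\mu<\nu$. Since $j_\nu>j_\mu$ we have $\beta_\mu(S_\nu)=0$, so that
\begin{equation}\label{eq:zero}
  \sum_{g\le g_\mu}\alpha_{\mu,g}(S_\nu)\,\hat F_g(S_\nu)=0 .
\end{equation}
Modulo $\mathcal R_\nu$, only the terms with $\bar\tau(s,j_\nu)<g\le g_\mu$ matter, both here and in
$\rho_\nu(z_\mu)$. Take such a $g$, and take $j\in S_\nu\setminus S_\mu$. Then $j_\mu+1\le j\le j_\nu$,
whence
\[
  \bar\tau(s,j)\le\bar\tau(s,j_\nu)<g\le g_\mu\le\bar\tau(s+1,j).
\]
As $j\in J_s$, no instruction in $(g,g_\mu]$ eliminates $W_j$. By \eqref{eq:invariant},
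$\alpha_{\mu,g}(S_\nu)=\alpha_{\mu,g}(S_\mu)=z_\mu(g)$, and \eqref{eq:zero} gives $\rho_\nu(z_\mu)=0$.

If a nontrivial combination of the $z_\mu$ vanished, and $\nu$ were the largest index with a nonzero
coefficient, applying $\rho_\nu$ would give $\rho_\nu(z_\nu)=0$. The vectors are therefore independent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $r=1$. By Lemma~\ref{lem:times}, $\bar\tau(s,j)$ increases with $s$ and lies after the
preamble. For each $j$ the intervals of Lemma~\ref{lem:trade} are thus disjoint, and the scheme contains
at least $\sum_{s<m}(p-1-|J_s|)$ eliminations of $W_1,\dots,W_{p-1}$. By that lemma it also contains at
least $\sum_{s<m}|J_s|$ eliminations of $H_1,\dots,H_{m-1}$. The two numbers add up to $(m-1)(p-1)$.

For general $r$, fix $i\le r$, and keep $Y$, all the rows, and the $i$-th vertex of every group other
than $\{Y\}$. These vertices induce the graph $G(m,p,1)$. Any positive model on this graph extends to one
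on $G(m,p,r)$ with the same effect, in which the other vertices are independent fair coins that no
mechanism uses. On such models no table of the scheme depends on the coins. Each marginal is a fixed
multiple of a marginal of the smaller model, and an elimination of a coin is a multiplication by $2$. The
scheme thus becomes one that identifies the query of $G(m,p,1)$, and it must contain at least
$(m-1)(p-1)$ eliminations of the $i$-th vertices of $\Hb_1,\dots,\Hb_{m-1}$ and $\Wb_1,\dots,\Wb_{p-1}$.
Different values of $i$ concern different vertices, and the bounds add up.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, note that $p\ge2$, and put
$m=\min\{e+1,p\}$. The graph $G(m,p,p)$ has $2mp+p(p-1)+1\le3p^2\le n$ vertices. By Lemma~\ref{lem:traj}
its query is identifiable and unbranched and has $m-1\le e$ entangled rounds. By
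Theorem~\ref{thm:lower} its cost is at least $p(p-1)(m-1)=p(p-1)\min\{e,p-1\}$.
\end{proof}

\end{document}
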